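\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An Elementary Proof of Asymptotic Tracking for Lyapunov-Based Kolmogorov-Arnold Network (KAN) Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Xue, Wang, and Dixon recently showed that a Lyapunov-based Kolmogorov-Arnold network (Lb-KAN) controller with a sliding mode term drives the tracking error of an uncertain nonlinear system to zero. Their proof invokes a nonsmooth LaSalle-Yoshizawa theorem, which rests on Barbalat's lemma. This paper proves the same theorem, with the same controller, gain condition, and initial set, without any result of that kind. Because the gain condition is strict, the Lyapunov function remains nonincreasing when its weight-error term is multiplied by a constant slightly larger than one. Both versions of the function therefore have limits. The squared tracking error is a linear combination of the two, so it has a limit as well, and that limit can only be zero. The weight estimates are also shown to converge, without an excitation condition.
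\end{abstract}

\section{Introduction}

Lyapunov-based neural network controllers adjust their weights online through update laws that cancel an indefinite term in a Lyapunov derivative. The approach has been developed for networks with one hidden layer \cite{Lewis}, deep networks \cite{Patil}, and long short-term memory networks \cite{Griffis}. Shen, Xue, Wang, and Dixon \cite{Shen} carried it over to the Kolmogorov-Arnold networks (KANs) of \cite{Liu}. The main result for their Lyapunov-based KAN (Lb-KAN) controller, \cite[Theorem 1]{Shen}, gives asymptotic tracking when the sliding mode gain exceeds a bound on the residual uncertainty.

The obstacle in such an analysis is that the Lyapunov derivative is only negative semidefinite. It yields an integral bound on the tracking error, but an integrable function need not tend to zero. The analysis in \cite{Shen} closes this gap with the nonsmooth LaSalle-Yoshizawa corollaries of \cite{Fischer} (generalized in \cite{Kamalapurkar}), which are proved through uniform continuity and Barbalat's lemma. Lighter tools are available. Results in \cite{Tao} and \cite{Teel}, unified in \cite{Farkas}, deduce convergence from integrability of a function together with a condition on its derivative. Results in \cite{Karafyllis} need only a one-sided condition. However, each of these routes follows the Lyapunov estimate with a second estimate, on how fast the error can change, and then with a convergence lemma that needs its own proof.

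This paper removes both of those steps. It makes two contributions. 1) The theorem of \cite{Shen} is proved from one differential inequality, used at two values of a scalar coefficient. The only convergence principle required is that a nonnegative nonincreasing function has a limit. 2) Under the same hypotheses, the weight estimate is shown to have a trajectory of finite length, so the learned activation functions converge.

The controller, the basic Lyapunov function, and the cancellation in its derivative are those of \cite{Shen}, following \cite{Lewis} and \cite{Patil}. Working with more than one auxiliary function is a classical idea, found in Matrosov's theorem \cite{Matrosov}, Salvadori's one-parameter families \cite{Salvadori}, and Hatvani's energy-like functions \cite{Hatvani}. Subtracting two convergent quadratic expressions is a standard device for Fej\'er monotone sequences \cite[Ch.~5]{Bauschke}. The observation made here is that the strict gain condition already supplies the second monotone function.

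\subsection*{Notation and Preliminaries}

The Euclidean norm and its induced matrix norm are written $\norm{\cdot}$, and $\norm{\cdot}_1$ is the $1$-norm. For a symmetric positive definite matrix $A$, let $\norm{v}_A\triangleq(v^\top Av)^{1/2}$. Relations involving time derivatives hold for almost all time.

Solutions are understood in the sense of Filippov, as in \cite{Shen}. For the system below, a solution is a locally absolutely continuous function that satisfies the equations with $\sgn(e)$ replaced by some $\sigma(t)\in[-1,1]^n$, where $\sigma_i=\sgn(e_i)$ if $e_i\neq0$. Every such $\sigma$ satisfies
\begin{equation}
e^\top\sigma=\norm{e}_1\geq\norm{e}.\label{eq:sgn}
\end{equation}
Only the basic existence theory \cite[\S7]{Filippov} is needed: if the right-hand side is measurable and bounded on bounded sets, then solutions exist, and every bounded maximal solution is defined for all $t\geq0$. Uniqueness is not assumed.

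\section{System Dynamics and Control Objective}

This section and the next recall the setting of \cite{Shen}. The plant is
\begin{equation}
\dot x=f(x)+u+d(t),\label{eq:plant}
\end{equation}
with state $x\in\rr^n$ and input $u\in\rr^n$. The drift $f:\rr^n\to\rr^n$ is unknown and continuously differentiable. The disturbance is measurable, with $\norm{d(t)}\leq\bar d$. The reference $x_d$ is continuously differentiable, has a bounded derivative, and satisfies $\norm{x_d(t)}\leq\bar x_d$. The objective is convergence of $e\triangleq x-x_d$ to zero.

\section{Control Development}

\subsection{Lb-KAN Architecture}

A KAN with $L$ layers is given by the recursion
\[
\eta_1=x,\qquad\eta_{l+1}=\theta_lX_l(\eta_l),\qquad\Phi(x,\theta)=\eta_{L+1}.
\]
Here $X_l(\eta_l)$ lists the values of a fixed family of basis functions, namely $s\mapsto s/(1+\exp(-s))$ and finitely many B-splines, at each component of $\eta_l$. The vector $\theta\in\rr^p$ collects the entries of the matrices $\theta_1,\ldots,\theta_L$. The activation function on each edge is thus a linear combination of the basis functions, with coefficients taken from $\theta$. As in \cite{Shen}, the map $\Phi:\rr^n\times\rr^p\to\rr^n$ is assumed to be continuously differentiable. The tracking proof uses no other property of the architecture.

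\begin{assumption}\label{as:ideal}
A constant ideal weight $\theta$, with $\norm{\theta}\leq\bar\theta$ for a known $\bar\theta$, is such that $\varepsilon(x)\triangleq f(x)-\Phi(x,\theta)$ satisfies $\norm{\varepsilon(x)}\leq\bar\varepsilon$ on the compact approximation domain $\mathcal X\subset\rr^n$.
\end{assumption}

\subsection{Weight Adaptation Law}

Let $\hat\theta$ be the weight estimate, and write
\[
\tilde\theta\triangleq\theta-\hat\theta,\quad
\widehat\Phi\triangleq\Phi(x,\hat\theta),\quad
\widehat\Phi'\triangleq\frac{\partial\Phi}{\partial\theta}(x,\hat\theta).
\]
The Taylor remainder is $R\triangleq\Phi(x,\theta)-\widehat\Phi-\widehat\Phi'\tilde\theta$. For a symmetric positive definite gain $\Gamma$, the estimate evolves by
\begin{equation}
\dot{\hat\theta}=\proj\bigl(\Gamma\widehat\Phi'^\top e\bigr),\qquad\hat\theta(0)\in\Theta,\label{eq:update}
\end{equation}
where $\proj$ is the projection operator of \cite[Appendix E]{Krstic} and $\Theta$ is its compact convex constraint set. By \cite[Lemma E.1]{Krstic}, $\hat\theta$ stays in $\Theta$ and\footnote{These facts can be checked directly. Write $\Theta=\{\mathcal P\leq1\}$, where $\mathcal P$ is smooth, convex, and nonpositive on the ball of radius $\bar\theta$. With $\nu=\nabla\mathcal P(\hat\theta)$ and $c=\min\{1,\max\{0,\mathcal P(\hat\theta)\}\}$,
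\[
\proj(\tau)=\tau-c\,\frac{\max\{\nu^\top\tau,0\}}{\nu^\top\Gamma\nu}\,\Gamma\nu,
\]
the correction being omitted when $c=0$. Where $\mathcal P\geq1$, one has $\nu^\top\proj(\tau)\leq0$, so $\Theta$ is invariant. If $c>0$, convexity gives $\nu^\top\tilde\theta\leq\mathcal P(\theta)-\mathcal P(\hat\theta)<0$, which yields \eqref{eq:proj1}. A nonzero correction is $c$ times the $\Gamma^{-1}$-orthogonal projection of $\tau$ onto the line through $\Gamma\nu$, which yields \eqref{eq:proj2}.}
\begin{align}
\tilde\theta^\top\Gamma^{-1}\dot{\hat\theta}&\geq e^\top\widehat\Phi'\tilde\theta,\label{eq:proj1}\\
\norm{\dot{\hat\theta}}_{\Gamma^{-1}}&\leq\norm{\Gamma^{1/2}\widehat\Phi'^\top e}.\label{eq:proj2}
\end{align}
Inequality \eqref{eq:proj2} is used only in Corollary \ref{cor:weights}.

\subsection{Controller Design}

The control law of \cite{Shen} is
\begin{equation}
u=-\widehat\Phi-k_ee-k_s\sgn(e)+\dot x_d,\label{eq:control}
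\end{equation}
with $k_e,k_s>0$. The value $k_e=0$ is also allowed here. By \eqref{eq:plant} and \eqref{eq:control}, the error obeys
\begin{equation}
\dot e=f(x)-\widehat\Phi+d-k_ee-k_s\sigma.\label{eq:closed}
\end{equation}

\section{Stability Analysis}

Let $z\triangleq[e^\top,\tilde\theta^\top]^\top$. For $\alpha\geq1$, define
\begin{align*}
\V_\alpha&\triangleq\frac12\norm{e}^2+\frac\alpha2\tilde\theta^\top\Gamma^{-1}\tilde\theta,\\
\rho_\alpha&\triangleq f(x)-\widehat\Phi-\alpha\widehat\Phi'\tilde\theta.
\end{align*}
Then $\rho_1=\varepsilon+R$, and $\V_1$ is the Lyapunov function of \cite{Shen}. It satisfies $\beta_1\norm{z}^2\leq\V_1\leq\beta_2\norm{z}^2$, where $\beta_1$ and $\beta_2$ are the smallest and largest eigenvalues of $\frac12\operatorname{diag}(I_n,\Gamma^{-1})$.

Each $\V_\alpha$ is a polynomial in $z$. It is therefore locally absolutely continuous along a solution, and the ordinary chain rule applies. Using \eqref{eq:closed} and \eqref{eq:proj1}, and then \eqref{eq:sgn}, gives
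\begin{align}
\dot\V_\alpha&\leq e^\top(\rho_\alpha+d)-k_e\norm{e}^2-k_se^\top\sigma\nonumber\\
&\leq-\bigl(k_s-\bar d-\norm{\rho_\alpha}\bigr)\norm{e}.\label{eq:key}
\end{align}

The sets and constants in the theorem are those of \cite{Shen}. For a chosen $\omega>0$, let
\[
\mathcal S\triangleq\{z:\norm{z}\leq\omega\},\quad
\mathcal H\triangleq\{z:\norm{z}\leq\omega\sqrt{\beta_1/\beta_2}\}.
\]
The domain $\mathcal X$ covers the states $x=e+x_d(t)$ with $z\in\mathcal S$, all of which satisfy $\norm{x}\leq\omega+\bar x_d$. The constant $\bar R$ is any bound on $\norm{R}$ valid for $z\in\mathcal S$, $\hat\theta\in\Theta$, and $t\geq0$.

Since $x=e+x_d$ and $\hat\theta=\theta-\tilde\theta$, the residual $\rho_\alpha$ is a continuous function of $(\alpha,x_d,z)$. Let $\mathcal A$ be the closed set of pairs $(x_d,z)$ for which $x_d$ lies in the closure of the range of the reference and $\hat\theta\in\Theta$. Every solution evolves in $\mathcal A$. The bounds on $\varepsilon$ and $R$ pass to the closure by continuity, so
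\begin{equation}
\norm{\rho_1}\leq\bar\varepsilon+\bar R\quad\text{if }(x_d,z)\in\mathcal A\text{ and }z\in\mathcal S.\label{eq:residual}
\end{equation}

\begin{thm}[{\cite[Theorem 1]{Shen}}]\label{thm:main}
Suppose that Assumption \ref{as:ideal} holds, that $z(0)\in\mathcal H$, and that
\begin{equation}
\mu\triangleq k_s-\bar\varepsilon-\bar R-\bar d>0.\label{eq:gain}
\end{equation}
Then every maximal solution of \eqref{eq:plant}, \eqref{eq:update}, and \eqref{eq:control} is defined for all $t\geq0$, satisfies $z(t)\in\mathcal S$, and has $\lim_{t\to\infty}\norm{e(t)}=0$.
\end{thm}

\begin{IEEEproof}
There is a $\delta>0$ such that, on $\mathcal A$,
\begin{equation}
\norm{\rho_\alpha}<k_s-\bar d\quad\text{if }1\leq\alpha\leq1+\delta,\ \norm{z}\leq\omega+\delta.\label{eq:room}
\end{equation}
Indeed, the triples $(\alpha,x_d,z)$ that violate \eqref{eq:room} form compact sets, which shrink as $\delta\downarrow0$. Their intersection is empty by \eqref{eq:residual} and \eqref{eq:gain}, so one of them is empty.

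By \eqref{eq:key} and \eqref{eq:room}, both $\V_1$ and $\V_{1+\delta}$ are nonincreasing as long as $\norm{z}\leq\omega+\delta$. If this bound holds on $[0,t]$, then
\[
\beta_1\norm{z(t)}^2\leq\V_1(t)\leq\V_1(0)\leq\beta_2\norm{z(0)}^2\leq\beta_1\omega^2.
\]
Hence $\norm{z}$, which is initially at most $\omega$, has no first time of reaching $\omega+\delta$. The solution therefore stays in $\mathcal S$ and is defined for all $t\geq0$.

Being nonnegative and nonincreasing, $\V_1$ and $\V_{1+\delta}$ have finite limits as $t\to\infty$. So does
\begin{equation}
\frac\delta2\norm{e}^2=(1+\delta)\V_1-\V_{1+\delta}.\label{eq:subtract}
\end{equation}
Finally, \eqref{eq:key} and \eqref{eq:residual} give $\dot\V_1\leq-\mu\norm{e}$. A positive limit of $\norm{e}$ would eventually make $\V_1$ negative, so the limit is zero.
\end{IEEEproof}

\section{Discussion}

\subsection{Comparison with Existing Arguments}

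The proof in \cite{Shen} estimates $\dot\V_1$, confines $z$ to $\mathcal S$, bounds the closed-loop signals, and applies \cite[Corollaries 1 and 2]{Fischer}. Written out in full, that last step shows that $\norm{e}^2$ is integrable and uniformly continuous, and then proves and applies Barbalat's lemma.

The shortest alternatives that I know from earlier work use either the fact that a square integrable function with bounded derivative tends to zero \cite{Tao}, or the one-sided lemma in \cite[Lemma 3]{Karafyllis}. Either choice still requires a separate derivative bound for the error and a proof of the lemma. The identity \eqref{eq:subtract} replaces both, and \eqref{eq:key} takes no more computation for general $\alpha$ than for $\alpha=1$. Boundedness of $u$ and $\dot{\hat\theta}$ follows from $z\in\mathcal S$, but it plays no part in the convergence argument. In fact, the proof is unchanged if $k_e$ is any continuous function $k_e(t)\geq0$, even an unbounded one, in which case \eqref{eq:closed} gives no uniform bound on $\dot e$.

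The compactness step \eqref{eq:room} also handles a point that the other routes must address. The sets $\mathcal H$ and $\mathcal S$ are closed, and they coincide when $\Gamma=I_p$. A solution may thus start on the boundary of the region where \eqref{eq:residual} is known, whereas the corollaries of \cite{Fischer} require a sublevel set strictly inside that region. Here the same $\delta$ provides both the room at the boundary and the second monotone function.

The method depends on the strict margin $\mu>0$, which is a hypothesis of \cite[Theorem 1]{Shen}. It does not replace Barbalat's lemma for adaptive controllers that lack such a margin.

\subsection{Convergence of the Functional Decomposition}

One aim of \cite{Shen} is to display the learned activation functions, so it is useful to know that they settle. This follows from the inequality $\dot\V_1\leq-\mu\norm{e}$.

\begin{cor}\label{cor:weights}
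Under the hypotheses of Theorem \ref{thm:main}, let $\bar J$ be the maximum of $\norm{\Gamma^{1/2}\widehat\Phi'^\top}$ over $\norm{x}\leq\omega+\bar x_d$ and $\hat\theta\in\Theta$. Then
\[
\int_0^\infty\norm{e}\,dt\leq\frac{\V_1(0)}{\mu},\quad
\int_0^\infty\norm{\dot{\hat\theta}}_{\Gamma^{-1}}\,dt\leq\frac{\bar J\,\V_1(0)}{\mu}.
\]
In particular, $\hat\theta(t)$ converges to a point of $\Theta$, and every learned activation function converges uniformly on compact intervals.
\end{cor}

\begin{IEEEproof}
Integrating $\dot\V_1\leq-\mu\norm{e}$ and using $\V_1\geq0$ gives the first bound. The second then follows from \eqref{eq:proj2}. A curve of finite length in the closed set $\Theta$ has a limit in $\Theta$. Each learned activation function is a linear combination of finitely many fixed continuous functions, and its coefficients are entries of $\hat\theta$.
\end{IEEEproof}

The limit need not be the ideal weight $\theta$, so the corollary does not assert that $f$ is identified.

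\section{Conclusions}

The Lb-KAN tracking theorem of \cite{Shen} has been proved under its original hypotheses from one differential inequality and the convergence of monotone functions. The strict gain condition makes two quadratic functions nonincreasing, and a linear combination of them isolates the tracking error. The same condition makes the weight estimates converge. Since the tracking proof uses only the continuity of the network and its weight Jacobian, it also covers any other continuously differentiable approximator $\Phi(x,\theta)$ used in \eqref{eq:update} and \eqref{eq:control}.

\end{document}
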